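# THE COST OF LEARNING EXACT BATCH DECISIONS FROM ACCURATE EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accurate partial tests make an exact batch decision cheaper, but they can make the cheapest policy harder to learn. We determine the worst-case size of this effect in the paid-evidence model of Anonymous (2026). The batch has $N$ i.i.d. items, a fixed finite query interface and a supplied optimal full-evaluation routine. Its single threshold is within $O(\sqrt N)$ of the mean count. If every deterministic partial local policy leaves expected uncertainty at least $1/\chi$, the minimax cost of not knowing the response law is
$$O\big(\min\{N,\ \chi^{3/2}N^{1/4},\ \chi N^{1/3}+\chi^2\}\big).$$
For all large $N$ and $\chi$, one of two fixed three-query interfaces attains this order. The known $N^{1/4}$ rate is thus one end of a curve with transitions at $\chi=N^{1/6}$, $N^{1/3}$ and $N^{1/2}$. At the other end, learning can cost a constant fraction of full evaluation, even when the only unknown is the calibration of an optional proxy. With a known law, the local price formula has error $O(\chi^2)$, which is sharp for large $\chi\le\sqrt N$.

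## 1 INTRODUCTION

A release gate needs to know only whether enough items pass. If a quick test proves almost every true pass, the evaluator can run it on many items and leave its few misses undiscovered. The fewer passes it misses, the more items can be treated this way.

Anonymous (2026), which we call the *source paper*, prices this opportunity. For one threshold, its price formula predicts the optimal fee up to $O(1)$. At a critical threshold, learning the response law costs order $N^{1/4}$, while the saving has order $\sqrt N$. Both statements hold coverage and completion constants fixed. Those constants deteriorate as tests become accurate, which is when partial evidence is worth the most.

We ask: *how far do these guarantees extend as the evidence becomes accurate?* We study i.i.d. batches with one critical threshold and a supplied optimal full routine. Accuracy is measured by a number $\chi$, of order $1/\varepsilon$ for a test that errs with probability $\varepsilon$. The predicted saving can then have order $\chi\sqrt N$.

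Our first result concerns a known law. The worst-case error of the price formula has order $\chi^2$ for large $\chi\le\sqrt N$. It reaches the size of the predicted saving at $\chi=\sqrt N$.

Our main result gives the worst-case learning cost up to constant factors for all large $N$ and $\chi$. Learning from fees and endpoints, as in the source paper, is rate-optimal up to $\chi=N^{1/6}$. Beyond that point, paying to audit the tests gives a better guarantee. Beyond $\chi=N^{1/3}$ a different obstacle dominates: the evaluator must forecast its last unevaluated items, and calibrating the forecast is expensive. This cost remains when the law of the results and the best quick test are known, and it grows to order $N$. All lower bounds allow every legal query order and compare against the exact known-law optimum.

## 2 Related work

**Exact evaluation.** Optimal $k$-out-of-$n$ testing with known probabilities goes back to Ben-Dov (1981) and Salloum and Breuer (1984). Gupta et al. (2026) learn these probabilities over repeated instances, with one test per item. Yu et al. (2026) certify a conformal threshold from partial verification and compare with the smallest certificate. Here learning and certification share one batch.

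**Local prices.** The model, the price formula, the pricing of an item by the other items' outcomes, and endpoint repair come from the source paper. For binary items and $\chi$ polynomially below $\sqrt N$, the constants in its inequality (142) already give a learning cost $O(\chi^{3/2}N^{1/4})$. Its lower bound treats fixed accuracy. We show that this upper bound is sharp for $\chi\le N^{1/6}$ and find the smaller, sharp rate between $N^{1/6}$ and $N^{1/2}$.

**Tracking a budget.** Arlotto and Gurvich (2019) obtain bounded multisecretary regret with a mean-reverting rule. They also report Kleinberg's example, in which a type of mass $\varepsilon$ forces regret of order $1/\varepsilon$. Theorem 1 adapts both ideas to an evaluator that may revisit items. Our drift lemma is in the style of Hajek (1982).

**Paying for feedback.** In bandits with knapsacks, resource consumption is observed (Badanidiyuru et al., 2018). Here the resource is used up by misses, which stay hidden unless a further fee is paid. Paid feedback is a familiar cause of two-thirds exponents (Seldin et al., 2014; Bartók et al., 2014), and our middle regime is of this kind. We know of no earlier counterpart to the third regime.

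## 3 Problem setup

We use the source model with one item type, one threshold and no required local actions.

**Items and queries.** Item $g\le N$ has a hidden pattern $\omega_g$ in a finite set $\Omega$. The patterns are i.i.d. with a positive law $\mu$. A nonconstant function of the pattern gives the contribution $X_g\in\{0,\dots,x\}$. Each of finitely many queries reveals a function of one item's pattern for a positive fee, charged once. Queries may have prerequisites, but from any history some legal continuation identifies the pattern. Let $w$ be the sum of one item's query fees.

**Exact decisions.** The gate asks whether $K=\sum_gX_g$ is at least $k$. Put $\kappa=k-\frac12$. Let $l_g$ and $u_g$ be the extreme contributions compatible with the answers on item $g$, and put $L=\sum_gl_g$ and $U=\sum_gu_g$. A possibly randomized policy $\Pi$ is *exact* if it always ends with $L\ge k$ or $U<k$. Its total fee is $C_\Pi$. The least expected fee of an exact policy is $C_N^*(\mu)$.

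**Full evaluation.** Let $v$ be the least expected fee for determining one $X_g$, and put $V_0=Nv$. As in the source paper, a routine $\sigma$ attaining $v$ is supplied. An *interface* $\mathcal I$ consists of $\Omega$, the contribution function, the queries, their fees and $\sigma$.

## 4 Pricing accurate evidence

A *local policy* $\pi$ is a deterministic decision tree for one item. It leaves residuals $e^+=X-l$ and $e^-=u-X$. Its exposures and gain are
$$B_\pi^\pm=\mathbb Ee^\pm,\qquad G_\pi=v-\mathbb EC_\pi .$$
Call $\pi$ *partial* if it can leave $X$ unresolved. Both exposures are then positive. The source paper predicts the fee $V_0-S_N$, where
$$\rho_\pm=\max_{\pi\text{ partial}}\frac{G_\pi}{B_\pi^\pm},\qquad F(K)=\rho_+(K-k)_++\rho_-(k-1-K)_+,\qquad S_N=\mathbb EF(K).$$

A law has *sharpness at most* $\chi\ge1$ if every partial policy has $B^\pm_\pi\ge1/\chi$. It suffices that every pattern has mass at least $1/\chi$. For a partial policy $\pi$ and an unresolved history $\mathfrak h$, this gives
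$$|G_\pi|/B^\pm_\pi\le w\chi,\qquad \mathbb E[e^\pm\mid\mathfrak h]\ge1/\chi. \tag{1}$$
For the second bound, consider the policy that stops at $\mathfrak h$ and resolves every other branch. The source paper's coverage and completion conditions therefore hold with $\beta_0=1/\chi$ and $\chi_{\rm rec}=w\chi$.

Fix $A\ge1$. Let $\mathfrak M(N,k,\chi)$ contain the positive laws of sharpness at most $\chi$ for which $\sigma$ is optimal and the threshold is *critical*:
$$|N\,\mathbb EX-\kappa|\le A\sqrt N .$$
Two interfaces will give the lower bounds.

**The two-test interface $\mathcal I_1$.** A binary result $X$ costs 4 to read. Two quick tests $H_1,H_2\le X$ cost 3 each. For $\varepsilon\le1/32$ and $|\delta|\le1/5$, use the following law.

| $(X,H_1,H_2)$ | $(0,0,0)$ | $(1,1,1)$ | $(1,0,1)$ | $(1,1,0)$ | $(1,0,0)$ |
|---|---|---|---|---|---|
| Mass | $\frac12$ | $\frac12-3\varepsilon$ | $(1-\delta)\varepsilon$ | $(1+\delta)\varepsilon$ | $\varepsilon$ |

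The tests miss a pass with probabilities $(2\mp\delta)\varepsilon$. The routine $\sigma$ reads $X$.

**The proxy interface $\mathcal I_2$.** A pattern is a triple of bits $(Y,W,Z)$, and $X=Y+W$. A quick query reveals $Y$ for fee 1. A thorough query reveals $(Y,W)$ for fee 2 and serves as $\sigma$. A proxy query reveals $Z$ for fee $\phi$. The bit $W\sim\mathrm{Bernoulli}(\varepsilon)$ is independent of $(Y,Z)$. For $|\theta|\le\eta/2$, set
$$\Pr(Z=1)=\frac12-\frac{\theta}{1-2\eta},\qquad \Pr(Y=1\mid Z)=\begin{cases}\eta+\theta,&Z=0,\\ 1-\eta+\theta,&Z=1.\end{cases} \tag{2}$$
Here $\phi>0$ and $\eta\in(0,1/4]$ are absolute constants, fixed in Lemma E. The bit $Y$ is fair for every $\theta$, so $\theta$ affects only the proxy.

## 5 The error of the price formula

The prices treat the margin $|K-\kappa|$ as a budget that can be spent exactly. An evaluator discovers this budget while spending it.

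**Theorem 1 (Cost with a known law).**

*(a) For every interface there is $C=C(\mathcal I,A)$ such that every $\mu\in\mathfrak M(N,k,\chi)$ satisfies*
$$|C_N^*(\mu)-(V_0-S_N)|\le C\chi^2 .$$

*(b) There are absolute constants $c,\chi_0>0$ such that, if $\chi_0\le\chi\le\sqrt N$ and $k=\lceil N/2\rceil$, some $\mu\in\mathfrak M(N,k,\chi)$ on $\mathcal I_1$ satisfies*
$$C_N^*(\mu)-(V_0-S_N)\ge c\chi^2 .$$

The order comes from the end of the batch. The last $r$ results move the count by about $\sqrt r$. Choosing quick tests on those items changes the number of misses by only about $r/\chi$. Fluctuations therefore outrun corrections over the last $\chi^2$ items. They leave a mismatch of order $\chi$, and each unit of mismatch costs order $\chi$.

## 6 The cost of learning

A learner is one exact policy used for every law in the class. Its minimax excess fee is
$$\mathcal R_{\mathcal I}(N,\chi)=\sup_k\ \inf_{\Pi\text{ exact}}\ \sup_{\mu\in\mathfrak M(N,k,\chi)}\big[\mathbb E_\mu C_\Pi-C_N^*(\mu)\big],$$
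where an empty class contributes zero. Define
$$\psi(N,\chi)=\min\{N,\ \chi^{3/2}N^{1/4},\ \chi N^{1/3}+\chi^2\}.$$

**Theorem 2 (Minimax learning cost).**

*(a) For every interface there is $C=C(\mathcal I,A)$ such that $\mathcal R_{\mathcal I}(N,\chi)\le C\psi(N,\chi)$ for all $N,\chi\ge1$.*

*(b) There are $c,N_0,\chi_0>0$ such that, for all $N\ge N_0$ and $\chi\ge\chi_0$,*
$$\max\{\mathcal R_{\mathcal I_1}(N,\chi),\ \mathcal R_{\mathcal I_2}(N,\chi)\}\ge c\,\psi(N,\chi).$$
*The binary interface $\mathcal I_1$ suffices for $\chi\le N^{1/3}$. On $\mathcal I_2$, the bound uses three laws with a common law of $(Y,W)$.*

The source paper asks what it costs to acquire completion bounds that are not supplied. In this class, they can be acquired without changing the rate.

**Corollary 1 (Unknown sharpness).** *For every interface, $A$, $N$ and $k$, one exact policy has excess fee $O(\psi(N,\chi))$ on $\mathfrak M(N,k,\chi)$ simultaneously for all $\chi\ge1$. The constant depends only on $\mathcal I$ and $A$.*

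## 7 What the three regimes show

The table compares the worst-case learning cost with $\chi\sqrt N$, the order of the predicted saving in both hard families. For $\chi\ge\sqrt N$ the cost has order $N$.

| Range of $\chi$ | Learning cost | Fraction of $\chi\sqrt N$ | Obstacle |
|---|---|---|---|
| up to $N^{1/6}$ | $\chi^{3/2}N^{1/4}$ | $\chi^{1/2}N^{-1/4}$ | noisy endpoints |
| $N^{1/6}$ to $N^{1/3}$ | $\chi N^{1/3}$ | $N^{-1/6}$ | audit fees |
| $N^{1/3}$ to $N^{1/2}$ | $\chi^2$ | $\chi N^{-1/2}$ | proxy calibration |

**Finding the better test.** On $\mathcal I_1$, about $\chi\sqrt N$ items receive a quick test, and the worse test wastes order $|\delta|$ on each. A quick answer carries information of order $\delta^2/\chi^2$ about which test is worse. An audit, which buys further queries on the same item, carries order $\delta^2/\chi$ for a constant fee. Audits become worthwhile at $\chi=N^{1/6}$.

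**Forecasting the last items.** On $\mathcal I_2$, an evaluator who knows $\theta$ buys proxies on the last order-$\chi^2$ items. This removes most of the mismatch described in Section 5. A learner that skips the proxies keeps that mismatch. A learner that buys them needs $\theta$ to precision $1/\chi$. Only proxies carry information about $\theta$, and reaching that precision costs another order $\chi^2$ in fees.

The proof of this last bound does not compute the known-law optimum. It takes an arbitrary learner and shows how an evaluator who knows $\theta$ can improve on it.

## 8 Conclusion and Future Work

For i.i.d. batches at a critical threshold, both guarantees of the source paper have a sharp worst-case dependence on accuracy. The price error and the learning cost are $o(\chi\sqrt N)$ on every interface when $\chi=o(\sqrt N)$. Each can be linear in $N$ at $\chi=\sqrt N$.

Two questions remain. The proxy interface has contributions in $\{0,1,2\}$, and we have not shown that binary items attain the third regime. Our constants are also unoptimized, and the upper bounds enumerate local policies. The sharp dependence on interface size is open.

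## AI USE STATEMENT

An AI system produced this paper and its proofs. The proofs have not been machine-checked.

## APPENDIX CONTENTS

Appendix A adapts three known tools. Appendix B proves the upper bounds and Corollary 1. Appendices C and D prove the lower bounds on $\mathcal I_1$ and $\mathcal I_2$.

Throughout, $\Lambda(\Pi)=\mathbb EC_\Pi-V_0+S_N$ is the excess over the price formula. The *gap* of a local policy is $\Delta^\pm_\pi=\rho_\pm B^\pm_\pi-G_\pi\ge0$. We often use the fact that a fair binomial with $n$ trials has point masses at most $n^{-1/2}$.

## A Records and fee accounting

### A.1 Conditional laws

**Lemma A.** *Fix a batch policy. A record consists of its private seed and the answers bought so far.*

1. *Given the record at a stopping time, the patterns are independent, each conditioned on its own history.*
2. *Given the seed and the other patterns, item $g$ is treated by a local policy $\pi_g$.*
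3. *The final records under laws $\mu,\nu$ have divergence $\sum_g\mathbb E_\mu\mathrm{KL}_{\pi_g}$. Here $\mathrm{KL}_\pi\le\mathrm{KL}(\mu\|\nu)$ is the divergence between the laws of the terminal history of $\pi$.*
4. *Let $\mathscr F$ be the final record of an exact policy, with $s=+$ on acceptance and $s=-$ on rejection. Then $\sum_g\mathbb E[e_g^s\mid\mathscr F]\le\mathbb E[|K-\kappa|\mid\mathscr F]$.*

*Proof.* For a fixed seed, a feasible record occurs exactly when each pattern agrees with its history. This is a product event, which gives (1). Fixing the other patterns leaves the answers on $g$ as the only input, which gives (2). The log-likelihood ratio is $\sum_g\log[\mu(\mathfrak h_g)/\nu(\mathfrak h_g)]$, and applying (2) to each term gives (3). For (4), acceptance gives $K-L\le K-\kappa$ and rejection gives $U-K\le\kappa-K$. ∎

### A.2 Comparison with the price formula

The next lemma uses the source paper's projection. A binomial estimate replaces its support-anchor condition.

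**Lemma B.** *Let $s_g=+$ if $K-X_g\ge k$, and $s_g=-$ otherwise. If the sharpness is at most $\chi$, every exact policy satisfies*
$$\Lambda(\Pi)\ge\sum_g\mathbb E\Delta^{s_g}_{\pi_g}+\rho_+\mathbb E(L-k)_+-wx^3\chi^2 .$$
*If $x=1$, the last term can be omitted, and on acceptance every unresolved item has $s_g=+$.*

*Proof.* The pair $(s_g,\pi_g)$ is independent of $\omega_g$. Hence
$$\sum_g\mathbb E\Delta^{s_g}_{\pi_g}=\mathbb EC_\Pi-V_0+\mathbb E\sum_g\rho_{s_g}e_g^{s_g}.$$
On rejection every $s_g$ is $-$, so the last sum is $\rho_-(U-K)\le F(K)$.

On acceptance, call $g$ exceptional if it is unresolved and $s_g=-$. The sum is at most $\rho_+(K-L)=F(K)-\rho_+(L-k)$, plus $wx\chi$ for each exceptional item. An exceptional item forces $K-L\le K-k<X_g\le x$. If $x=1$ this is impossible, since then $l_g=0$ and $K-L\ge X_g$.

In general, condition on a final record with $R$ unresolved items. By (1) and Lemma A, $K-L$ stochastically dominates $\xi\sim\mathrm{Bin}(R,q)$ with $q=1/(x\chi)$. Therefore
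$$R\Pr(\xi<x)\le Rx\,\mathbb E\frac1{1+\xi}\le\frac{Rx}{(R+1)q}\le x^2\chi .$$
So the expected number of exceptional items is at most $x^2\chi$. ∎

### A.3 A drift bound

**Lemma C.** *Let $(y_t)$ be adapted, with $|y_0|\le b$ and $|y_{t+1}-y_t|\le b$. Suppose the conditional mean increment is at most $-\gamma$ when $y_t>0$, and at least $\gamma>0$ otherwise. Then $\mathbb Ey_t^2\le9b^4/\gamma^2$.*

*Proof.* Put $\lambda=\gamma/(3b^2)$. Since $\gamma\le b$, we have $\lambda b\le1/3$. For $|h|\le1$,
$$\cosh(z+h)\le(1+h^2)\cosh z+h\sinh z .$$
Using $\lambda^2b^2=\lambda\gamma/3$ and $|\sinh z|\ge\cosh z-1$, we get
$$\mathbb E\cosh\lambda y_{t+1}\le(1-\tfrac23\lambda\gamma)\,\mathbb E\cosh\lambda y_t+\lambda\gamma .$$
By induction $\mathbb E\cosh\lambda y_t\le3/2$. Now use $\cosh z\ge1+z^2/2$. ∎

## B Upper bounds for every interface

Constants in this appendix depend only on $\mathcal I$ and $A$. Lemma B gives $C_N^*\ge V_0-S_N-O(\chi^2)$, which is one half of Theorem 1(a).

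If $\chi>\sqrt N/(8A)$, use full evaluation. It has $\Lambda=S_N=O(\chi\sqrt N)=O(\chi^2)$ and excess fee at most $wN=O(\psi)$.

Assume from now on that $\chi\le\sqrt N/(8A)$. Then $N\ge64$ and $\chi^2\le\psi$. It suffices to achieve $\Lambda=O(\chi^2)$ with a known law and $\Lambda=O(\psi)$ with an unknown law.

### B.1 Reserve and repair

Put $p=\mathbb EX$, $p_0=\kappa/N$, $a=1/(4\chi)$ and $b=x+1$. Criticality gives $|p-p_0|\le a/2$. Run $\sigma$ on items $1,2,\dots$ until the first time $T$ at which
$$D_T=\sum_{g\le T}(X_g-p_0)\quad\text{satisfies}\quad|D_T|\ge a(N-T).$$
Let $m=N-T$. Then $am\le|D_T|\le am+b$. Optional stopping gives
$$\mathbb ED_{T\wedge n}^2\le2(x^2+A^2)N\quad\text{for every }n,\qquad\text{so}\quad\mathbb Em=O(\chi\sqrt N). \tag{3}$$
The expected fee of this phase is $v\,\mathbb ET$.

We describe the case $D_T\ge0$. For the other case, replace $X$ by $x-X$ and $\kappa$ by $Nx-\kappa$. Write $\mathbb E_T$ for expectation given $T$ and the first $T$ patterns. The margin $d=\mathbb E_T[K-\kappa]=D_T+m(p-p_0)$ satisfies
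$$0\le d\le\min\{\tfrac32am+b,\ |D_T|+A\sqrt N\}. \tag{4}$$

Run a local policy $\pi_t$, with fee $C_t$, on each item $t>T$. The rules for choosing $\pi_t$ follow below. Let $L$ be the resulting lower endpoint. Then *repair*: resolve unresolved items one at a time until the lower endpoint reaches $k$ or none remain. The policy is exact on every batch.

Each repair costs at most $w$ and, by (1), raises the lower endpoint by at least $1/\chi$ in conditional expectation. The total rise is at most $(k-L)_++x$. So the expected repair fee is at most $w\chi[(\kappa-L)_++b]$. Since $K\ge L$, we also have
$$F(K)\le\rho_+(K-\kappa)+2w\chi(\kappa-L)_+ .$$
Put $\bar\lambda=3w\chi$. The fee $C'$ for the last $m$ items, including repair, therefore satisfies
$$\Xi:=\mathbb E_T[C'-mv+F(K)]\le\rho_+d+\mathbb E_T\Big[\sum_{t>T}(C_t-v)+\bar\lambda(\kappa-L)_+\Big]+\bar\lambda b. \tag{5}$$
Apart from any audit fees, $\Lambda=\mathbb E\,\Xi$.

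### B.2 Tracking with one partial policy

Fix a partial policy $\pi$, which may depend on the first $T$ patterns. For $t\ge T$, put
$$y_t=\sum_{g\le t}(l_g-p_0)-a(N-t).$$
Use $\pi$ on item $t+1$ if $y_t>0$, and use $\sigma$ otherwise.

We have $0\le y_T\le b$, and the increments are bounded by $b$. The mean increment is $p-p_0+a\ge a/2$ under $\sigma$. Under $\pi$ it is $p-p_0+a-B^+_\pi\le-a/2$. Lemma C gives $\mathbb E_T|y_N|=O(\chi)$.

Now $y_N=L-\kappa$. The expected exposure spent is thus $\mathbb E_T(K-L)=d-\mathbb E_Ty_N$, and each unit gains $G_\pi/B^+_\pi$. Inequality (5) becomes
$$\Xi\le(\rho_+-G_\pi/B^+_\pi)\,d+O(\chi^2). \tag{6}$$
Choosing a maximizing $\pi$ completes the proof of Theorem 1(a). ∎

### B.3 Learning from audits

Let $n=\lceil\chi N^{1/3}\rceil\le N/2$. Let $\widehat G_\pi$ and $\widehat B_\pi$ be the averages of $C_\sigma-C_\pi$ and of the residual $e^+$ of $\pi$ over $\omega_1,\dots,\omega_n$. Put $\widehat\rho_\pi=\widehat G_\pi/\max\{\widehat B_\pi,1/\chi\}$. For partial $\pi$,
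$$|\widehat\rho_\pi-G_\pi/B^+_\pi|\le\chi|\widehat G_\pi-G_\pi|+w\chi\,|\widehat B_\pi-B^+_\pi|/B^+_\pi .$$
Since $\operatorname{Var}\widehat B_\pi\le xB^+_\pi/n$, the right side has $L^2$ norm $O(\chi^{3/2}n^{-1/2})$. The same holds for its maximum over the finitely many policies and both signs.

If $T\ge n$, identify the first $n$ patterns for an extra fee of at most $wn$. Then track with a policy maximizing $\widehat\rho_\pi$.

If $T<n$, track with any partial policy. This event implies $|D_{T\wedge n}|\ge aN/2$, so by (3) it has probability $O(\chi^2/N)$.

The coefficient of $d$ in (6) therefore has $L^2$ norm $O(\chi^{3/2}n^{-1/2}+\chi^2N^{-1/2})$. By (3) and (4), $\|d\|_2=O(\sqrt N)$. Cauchy–Schwarz gives
$$\Lambda=O\big(n+\chi^{3/2}\sqrt{N/n}+\chi^2\big)=O(\chi N^{1/3}+\chi^2). \tag{7}$$

### B.4 Learning from endpoints

This is the source paper's primal–dual scheme, run on our reserve. If $m=0$, then $\Xi=O(\chi)$. Otherwise put $z_t=p_0-D_T/m-l_t$, so that $|z_t|\le3b$ and $\sum_{t>T}z_t=\kappa-L$.

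Update a price $\lambda_t\in[0,\bar\lambda]$ by projected ascent along $z_t$, with step $\bar\lambda/(3b\sqrt m)$. The online gradient bound (Zinkevich, 2003) gives, on every path,
$$\bar\lambda(\kappa-L)_+\le\sum_{t>T}\lambda_tz_t+3b\bar\lambda\sqrt m .$$

Choose $\pi_t$ among all local policies by Exp3, using the observed loss $C_t+\lambda_tz_t$. With $n_0$ arms and adaptive losses in an interval of length $H$, Exp3 has expected regret at most $H\sqrt{2mn_0\log n_0}$ against each fixed arm (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Here $H=O(\chi)$.

Compare with the mixture that uses a ratio-maximizing $\pi$ with probability $q=\min\{1,d/(mB^+_\pi)\}$ and $\sigma$ otherwise. Under this mixture, $z_t$ has mean $qB_\pi^+-d/m\le0$. By (4), its total gain is $\rho_+\min\{mB^+_\pi,d\}\ge\rho_+(d-b)$. Hence (5) gives $\Xi=O(\chi\sqrt{m+1})$, and (3) gives
$$\Lambda=O(\chi^{3/2}N^{1/4}). \tag{8}$$
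The better of (7) and (8) proves Theorem 2(a). ∎

### B.5 Proof of Corollary 1

Let $h=\lceil N^{1/4}\rceil$. Identify patterns in order until, for every partial policy and sign, the residuals it would have left sum to at least $h$. Stop also if the batch runs out. Let $\tau$ be the number of items used, and put $\widehat\chi=\max\{1,2\tau/h\}$. Run the learner of Theorem 2(a) on the remaining items, with parameters $\widehat\chi$ and $3A$ and threshold $k-\sum_{g\le\tau}X_g$. This policy is always exact and pays at most $wN$.

Since $\psi$ is nondecreasing in $\chi$, take the least $\chi\ge1$ that bounds the true sharpness. We may assume that $N$ is large and $\chi\le c\sqrt N$ for a small $c$, as otherwise $wN=O(\psi)$. The Chernoff bounds and Hoeffding's maximal inequality give, with probability $1-O(e^{-c'N^{1/4}})$,
$$\chi\le\widehat\chi\le6\chi,\qquad\tau\le3h\chi,\qquad\Big|\sum_{g\le\tau}(X_g-p)\Big|\le\sqrt N .$$
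On this event the remaining batch meets the hypotheses of (7) and (8), and $\psi(N-\tau,\widehat\chi)\le36\psi(N,\chi)$. The pilot costs $O(\chi N^{1/4})=O(\psi)$. Off this event, the fee plus $F(K)$ is $O(N^{3/2})$, which contributes $O(1)$. Thus $\Lambda=O(\psi)$, and Lemma B finishes the proof. ∎

## C Lower bounds on the two-test interface

Take $k=\lceil N/2\rceil$ and $\varepsilon=2/\chi$, with $\chi$ large. Every pattern has mass at least $1/\chi$, and the threshold is critical.

### C.1 Local gaps

Each answer to a first query has probability at least $2/5$. Let $\alpha$ be the probability that a local policy buys a second query. Then $\alpha=0$ or $\alpha\ge2/5$. In the latter case its expected fee is at least $3+3\alpha\ge4+\alpha/2$. So $\sigma$ is optimal, $v=4$, and such a policy has $\Delta^\pm\ge\alpha/2\ge1/5$.

Only the empty policy and the two single tests have positive gain. The empty policy has $G=4$ and $B^\pm=\frac12$. A single test has $G=1$, $B^+=(2\mp\delta)\varepsilon$ and $B^-=\frac12$. Hence
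$$\rho_+=\frac1{(2-|\delta|)\varepsilon}\ge16,\qquad\rho_-=8 .$$
The empty policy has $\Delta^+\ge\rho_+/4$. Every policy that starts with the worse test has $\Delta^\pm\ge|\delta|$.

For an exact batch policy, let $J$ count items with at least two queries, and let $N_\circ$ count untouched items. Let $Q_i$ count items whose first query is test $i$, and put $Q=Q_1+Q_2$. Lemma B gives
$$\Lambda\ge\max\Big\{\tfrac12\mathbb EJ,\ \ |\delta|\,\mathbb EQ_{\rm worse},\ \ \tfrac14\rho_+\mathbb E[N_\circ;\text{accept}],\ \ \rho_+\mathbb E(L-k)_+\Big\}. \tag{9}$$

### C.2 Proof of Theorem 1(b)

Set $\delta=0$. The items are i.i.d., so we may assume that they are first touched in the order $1,2,\dots$. Let $l_g^0$ be the lower endpoint after the first query on $g$, or $X_g$ if $g$ stays untouched. Put $L^0=\sum_gl_g^0$.

Let $I$ count items whose lower endpoint rises after their first query. A rise requires a miss and a policy with $\alpha\ge2/5$. Hence $\mathbb EI\le5\varepsilon\,\mathbb EJ$. Since $|L^0-L|\le N_\circ+I$, inequality (9) gives
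$$\mathbb E[|L^0-k|;\text{accept}]\le(2+8+10)\,\varepsilon\Lambda. \tag{10}$$

Put $h=\lfloor2^{-14}/\varepsilon\rfloor\ge1$ and $r=(32h)^2\le N$. The last $r$ results sum to a fair binomial that is independent of $\sum_{g\le N-r}l^0_g$. The expected number of first-query misses among these items is at most $2\varepsilon r$.

If there are at most $h$ such misses, then $|L^0-k|\le h$ confines the binomial to $3h+1$ values. Therefore
$$\Pr(|L^0-k|\le h)\le\frac{2\varepsilon r}h+\frac{3h+1}{\sqrt r}\le\frac14 .$$
Acceptance has probability at least $1/2$, so the left side of (10) is at least $h/4$. Thus $\Lambda\ge h/(80\varepsilon)\ge c\chi^2$ for every exact policy. ∎

### C.3 The first two learning regimes

Put $\ell=\min\{\chi^{3/2}N^{1/4},\chi N^{1/3}\}$ and $\delta=\gamma\ell/(\chi\sqrt N)$, where $\gamma\le1/5$ is a small constant chosen below. Fix a learner, and let $P_\pm$ be its record laws under $\pm\delta$. We show that $\Lambda\ge c\ell$ under one of them. We may assume $\Lambda\le\ell$ under $P_+$. Expectations below refer to $P_+$.

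*Many quick tests are needed.* For large $N$, we have $S_N\ge c_1\chi\sqrt N$ with an absolute $c_1>0$. Lemma A(4) gives $\mathbb EN_\circ\le2\sqrt N$. The fee is at least $4N-Q-4N_\circ$, so
$$\mathbb EQ\ge c_1\chi\sqrt N-\ell-8\sqrt N .$$
Let $V\le Q$ count items whose only query is a test with answer 0. Then $\mathbb EV\ge\frac12\mathbb EQ-\mathbb EJ$, and (9) gives $\mathbb EJ\le2\ell$. These items are unresolved, so (1) and Lemma A(4) give $\mathbb EV^2\le\chi^2N$. For large $N$ and $\chi$, it follows that
$$\mathbb EV\ge\tfrac14c_1\chi\sqrt N,\qquad\mathbb EQ\le6\chi\sqrt N .$$
By the Paley–Zygmund inequality, $P_+(V\ge c_1\chi\sqrt N/8)\ge c_1^2/64=:4c_2$. So for some $i$, the event $E=\{Q_i\ge c_1\chi\sqrt N/16\}$ has $P_+(E)\ge2c_2$.

*The record does not identify the better test.* A single result query has divergence zero. A single test has divergence at most $(2\varepsilon\delta)^2/0.24\le17\varepsilon^2\delta^2$. Any local policy has divergence at most that of the whole pattern, which is
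$$2\varepsilon\delta\log\frac{1+\delta}{1-\delta}\le5\varepsilon\delta^2 .$$
When $\alpha>0$, this is at most $13\varepsilon\delta^2\alpha$. Lemma A(3) gives
$$\mathrm{KL}(P_+\|P_-)\le17\varepsilon^2\delta^2\,\mathbb EQ+13\varepsilon\delta^2\,\mathbb EJ=O\Big(\frac{\gamma^2\ell^2}{\chi^3\sqrt N}+\frac{\gamma^2\ell^3}{\chi^3N}\Big)=O(\gamma^2).$$
Choose $\gamma$ so that Pinsker's inequality bounds the total variation by $c_2$. Then $E$ has probability at least $c_2$ under both laws. Under the law for which test $i$ is worse, (9) gives $\Lambda\ge\gamma c_1c_2\ell/16$.

By Theorem 1(a), the learner's excess over $C_N^*$ is at least $c\ell-O(\chi^2)$. This has order $\psi$ when $\chi\le c_3N^{1/3}$, for a small $c_3$. Since $\mathcal R$ is nondecreasing in $\chi$, for each fixed $C_*$ and all large $N$ we obtain
$$\mathcal R_{\mathcal I_1}(N,\chi)\ge c(C_*)\,\psi(N,\chi)\qquad(\chi_0\le\chi\le C_*N^{1/3}). \tag{11}$$

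## D The lower bound on the proxy interface

Write $\rho=1/\varepsilon$, and assume $2\le\rho\le\sqrt N$. Take the critical threshold $k=\lceil N/2+N\varepsilon\rceil$. Resolving an item requires the thorough query, so $\sigma$ is optimal. Put
$$D=\sum_g(Y_g-\tfrac12),\qquad\zeta=K-k-D .$$
Then $\rho\,\mathbb E|\zeta|\le\rho(\sqrt{N\varepsilon}+1)\le2\sqrt{\rho N}$. The law of $D$ does not depend on $\theta$.

### D.1 A matching game

Consider a game on the pairs $(Y_g,Z_g)$. All items start *open*. At each step the player either buys a proxy or *closes* an open item. To close an item, the player marks it quick or thorough and then sees $Y_g$. Every item must be closed. With $Q$ quick marks and $P$ proxies, the loss is
$$\mathcal L=|\rho D_+-Q|+\phi P .$$
Marks have no effect on what is observed. Let $\Gamma_\theta$ be the least expected loss when $\theta$ is known.

**Lemma D (Reduction).** *Each exact policy $\Pi$ yields one game strategy such that, for all $|\theta|\le\eta/2$,*
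$$\mathbb E_\theta C_\Pi-C_N^*(\theta)\ge\mathbb E_\theta\mathcal L-\Gamma_\theta-O_\eta(\sqrt{\rho N}).$$

*Proof. From a policy to a strategy.* Simulate $\Pi$ with privately drawn bits $W_g$. Close an item at its first quick or thorough query, and mark it accordingly. At the end, mark all remaining items thorough.

Let $R$ count items on which $\Pi$ buys no thorough query. Let $N_\circ$ count those on which it buys no quick query either. Then $R\le Q+N_\circ$. With $z=\rho D_+$, this gives $R\le\min\{Q,z\}+N_\circ+(R-z)_+$. Since $Q-2\min\{Q,z\}=|z-Q|-z$,
$$C_\Pi\ge Q+2(N-R)+\phi P\ge2N-z+\mathcal L-2N_\circ-2(R-z)_+ .$$

Items counted by $N_\circ$ have conditional residuals at least $\eta/2$ on both sides. Items counted by $R$ have conditional upper residual at least $1/2$. By Lemma A(4), both $\mathbb EN_\circ$ and $\mathbb E[R;\text{reject}]$ are $O_\eta(\sqrt N)$.

Let $W_R$ be the sum of the $R$ unseen bits $W_g$. Given the record, it is $\mathrm{Bin}(R,\varepsilon)$. Acceptance requires $W_R\le K-k=D+\zeta$. On acceptance, therefore,
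$$(R-z)_+\le|R-\rho W_R|+\rho|\zeta| ,$$
and the right side has mean at most $3\sqrt{\rho N}$. Hence
$$\mathbb E_\theta C_\Pi\ge2N-\mathbb Ez+\mathbb E_\theta\mathcal L-O_\eta(\sqrt{\rho N}). \tag{12}$$

*From a strategy to a policy.* Play an optimal strategy for $\theta$, buying the query named by each mark. Let $L$ be the lower endpoint at this point. Then buy thorough queries on quick items until the lower endpoint reaches $k$ or none remain. This policy is exact.

Each further query raises the endpoint with probability $\varepsilon$. So their number has conditional mean at most $\min\{Q,\rho(k-L)_+\}$. Here $k-L=W_Q-D-\zeta$, where $W_Q$ sums the bits $W_g$ of the quick items. That mean is therefore at most
$$(Q-z)_++|\rho W_Q-Q|+\rho|\zeta| .$$
The fee before the further queries is $2N-Q+\phi P$. Since $2(Q-z)_+-Q=|z-Q|-z$,
$$C_N^*(\theta)\le2N-\mathbb Ez+\Gamma_\theta+6\sqrt{\rho N}.$$
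Subtracting this from (12) proves the lemma. ∎

### D.2 A calibrated proxy removes most of the mismatch

**Lemma E.** *There are absolute constants $\eta\in(0,1/4]$ and $\phi,c_0,\rho_0>0$ such that $\Gamma_0\le10^{-6}\rho^2$ whenever $\rho_0\le\rho\le c_0\sqrt N$.*

*Proof.* Let $n=\lceil M\rho^2\rceil$ for a constant $M\ge1$. We will take $c_0$ small enough that $n\le N/2$.

Close the first $N-n$ items without proxies. After $t$ closings, let $D_t=\sum_{g\le t}(Y_g-\frac12)$, let $Q_t$ count the quick marks, and put
$$y_t=\rho D_t-Q_t-(N-t)/2 .$$
Mark the next item quick exactly when $y_t>0$. The increments are bounded by $\rho$. Their mean is $-\frac12$ when $y_t>0$ and $\frac12$ otherwise.

Write $y=y_{N-n}$, and let $\mathcal B$ be the event that $y_t>0$ for some $t\le N-n$. Lemma C, started at the first such time, gives $\mathbb E[y^2;\mathcal B]\le36\rho^4$. The remaining sum $\xi=D-D_{N-n}$ is independent of the closed items. It has $\mathbb E\xi^2=n/4$ and $\mathbb E\xi^4\le3n^2/16$.

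*Off $\mathcal B$,* mark all remaining items thorough. Then $Q=0$, the loss is $\rho D_+$, and $D_{N-n}\le M\rho$. Given $\xi$, we have $D\le M\rho+|\xi|$, and $D$ is positive for at most $M\rho+|\xi|+1$ of these values of $D_{N-n}$. This case contributes at most
$$\rho\sqrt{2/N}\;\mathbb E(M\rho+|\xi|+1)^2=O(M^2\rho^3/\sqrt N).$$

*On $\mathcal B$,* buy the last $n$ proxies. Their forecast $\widehat\xi=\mathbb E_0[\xi\mid\text{proxies}]$ satisfies $\mathbb E|\xi-\widehat\xi|\le\sqrt{\eta n}$. Note that $\rho D-Q_{N-n}=y+n/2+\rho\xi$. Choose the number of further quick marks to be the integer in $[0,n]$ nearest to $y+n/2+\rho\widehat\xi$. Then
$$|\rho D_+-Q|\le|\rho D-Q|\le(|y+\rho\xi|-n/2)_++\rho|\xi-\widehat\xi|+1 .$$
The first term on the right is at most
$$(|y|-n/4)_++(\rho|\xi|-n/4)_+\le y^2/n+64\rho^4\xi^4/n^3 .$$

Adding the two cases and the proxy fees gives
$$\Gamma_0/\rho^2\le48/M+\sqrt{2\eta M}+2\phi M+\rho^{-2}+O(M^2\rho/\sqrt N).$$
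Choose $M$ large, then $\eta,\phi,c_0$ small and $\rho_0$ large. ∎

### D.3 No strategy serves three calibrations

Keep these constants, increasing $\rho_0$ as needed. Put
$$r=4\lfloor\rho^2/40000\rfloor,\qquad\theta_1=12\rho/r\le\eta/2 .$$

**Lemma F.** *There is an absolute $c_4>0$ such that, for $\rho_0\le\rho\le c_0\sqrt N$, every strategy satisfies*
$$\max_{\theta\in\{0,\pm\theta_1\}}\big[\mathbb E_\theta\mathcal L-\Gamma_\theta\big]\ge c_4\rho^2 .$$

*Proof.* Write $P_0,P_+,P_-$ for the three laws. Lemma E gives $\Gamma_0\le r/20$. So we may assume
$$\mathbb E_0\mathcal L\le r/10. \tag{13}$$

Let $Q_*$ count the quick marks among the first $N-r$ closings. For $r/2<j\le r$, consider the closing made when $j$ items are open. Let $\mathscr G_j$ be the record after its item and mark are chosen, but before its $Y$ is seen. Put $q_j=1$ if the mark is quick and $q_j=0$ otherwise.

Let $m_j$ count those of the $j$ open items whose proxy has been bought. Let $\widehat D_j=\mathbb E_0[D\mid\mathscr G_j]$, viewed as a fixed function of the record. Lemma A(1) and equation (2) give
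$$\mathbb E_\theta[D\mid\mathscr G_j]=\widehat D_j+\theta m_j,\qquad\operatorname{Var}_\theta(D\mid\mathscr G_j)\le r/4. \tag{14}$$
Define the $\mathscr G_j$-measurable event
$$E_j=\{m_j\ge r/4,\ \ |\widehat D_j-Q_*/\rho|\le\rho\}.$$

*Step 1: a good strategy relies on proxies.* Let $\mathcal E=\{|D-Q_*/\rho|\le2r/\rho\}$. This event holds whenever $D\ge0$ and $\mathcal L\le r$. By (13) and Markov's inequality, $P_0(\mathcal E)\ge\frac12-\frac1{10}$.

If $m_j<r/4$, more than $r/4$ open items are untouched. Their bits are conditionally fair and independent. For large $\rho$, this gives
$$P_0(\mathcal E,\ m_j<r/4)\le(4r/\rho+1)\cdot\frac2{\sqrt r}\le\frac1{10}.$$
Chebyshev's inequality gives $P_0(|D-\widehat D_j|>\rho/2)\le r/\rho^2\le10^{-4}$. Since $2r/\rho\le\rho/2$, we conclude that
$$P_0(E_j)\ge1/4. \tag{15}$$

*Step 2: its record has bounded information.* A local policy that never buys the proxy has divergence zero, because $Y$ is fair under every law. Any other local policy buys it with probability at least $1/2$ and has divergence $O_\eta(\theta_1^2)$. By (13), the expected number of proxies under $P_0$ is at most $r/(10\phi)$. Since $\theta_1^2r=O(1)$, Lemma A(3) gives an absolute constant $C_1$ with
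$$\mathrm{KL}(P_0\|P_\pm)\le C_1$$
on final records.

For a record event $E$, data processing gives $C_1\ge P_0(E)\log(1/P_\pm(E))-\log2$. So $P_0(E)\ge1/8$ implies $P_\pm(E)\ge c_5:=e^{-8(C_1+\log2)}$. By (15), one of the two marks occurs together with $E_j$ with $P_0$-probability at least $1/8$. Hence
$$P_+(E_j,\ q_j=0)+P_-(E_j,\ q_j=1)\ge c_5. \tag{16}$$

*Step 3: knowing the calibration improves the marks.* On $E_j$ we have $\theta_1m_j\ge3\rho$. By (14), the conditional mean of $D$ is at least $Q_*/\rho+2\rho$ under $P_+$ and at most $Q_*/\rho-2\rho$ under $P_-$. Since $r\le\rho^2$, Chebyshev's inequality gives, on $E_j$,
$$P_+(\rho D\ge Q_*+r\mid\mathscr G_j)\ge\tfrac34,\qquad P_-(\rho D\le Q_*\mid\mathscr G_j)\ge\tfrac34. \tag{17}$$

A player who knows that $\theta=\theta_1$ can run the given strategy internally and make the same observations. It changes only the marks: closing $j$ is marked quick whenever $E_j$ holds. The new total $Q'$ satisfies $Q\le Q'\le Q_*+r$.

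Each changed mark lowers the loss by one if $\rho D\ge Q_*+r$. Otherwise it raises the loss by at most one. The decision to change it is $\mathscr G_j$-measurable, so (17) gives
$$\mathbb E_+\mathcal L-\Gamma_{\theta_1}\ge\tfrac12\sum_jP_+(E_j,\ q_j=0).$$

A player who knows that $\theta=-\theta_1$ instead marks closing $j$ thorough on $E_j$. The new total lies in $[Q_*,Q]$. If $\rho D\le Q_*$, then also $\rho D_+\le Q_*$, and each change lowers the loss by one. In the same way,
$$\mathbb E_-\mathcal L-\Gamma_{-\theta_1}\ge\tfrac12\sum_jP_-(E_j,\ q_j=1).$$

There are $r/2$ values of $j$. By (16), the two excess losses sum to at least $c_5r/4$. ∎

### D.4 Proof of Theorem 2(b)

Suppose $\chi\ge C_*N^{1/3}$, and take $\rho=\min\{\eta\chi/8,\ c_0\sqrt N\}$. Under (2), every pattern has mass at least $\frac14\cdot\frac\eta2\cdot\varepsilon\ge1/\chi$. So the three laws of Lemma F belong to $\mathfrak M(N,k,\chi)$. Lemmas D and F give
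$$\mathcal R_{\mathcal I_2}(N,\chi)\ge c_4\rho^2-O(\sqrt{\rho N}).$$
Choose $C_*\ge1$ and $N_0$ large. Then $\rho/N^{1/3}$ is large enough that the right side is at least $c_4\rho^2/2$. This has order $\min\{\chi^2,N\}$, and hence order $\psi(N,\chi)$. Inequality (11) covers $\chi_0\le\chi\le C_*N^{1/3}$. ∎
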